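# Minimax Estimation of a Normal Mean under Several Quadratic Losses When the Covariance Matrix Is Unknown

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A normal vector $x$ of dimension $p\ge3$, with unknown mean and unknown covariance matrix $\Sigma$, is observed together with an independent Wishart matrix on $n$ degrees of freedom. We ask how exactly the weight matrix $Q$ of a quadratic loss must be known if $x$ is to be improved. For every $n$, and even when a lower bound for $\Sigma$ is given, no estimator other than $x$ is minimax for an open set of matrices $Q$. In fact, almost every choice of $p$ losses leaves $x$ as the only common minimax estimator. In contrast, almost every choice of $p-1$ losses, and every choice of two, admits a common strict improvement when $n$ is sufficiently large. For a compact family of positively weighted sums of squared errors, and $n$ sufficiently large, a common improvement exists if and only if the weight vectors do not span $\mathbb R^p$. The size of $n$ required in these positive results may depend on the losses.

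AMS subject classification: Primary 62C20; secondary 62C15, 62H12.

Key words and phrases: Stein effect, incompletely specified loss, Wishart distribution, simultaneous minimaxity, resultant.

## 1. INTRODUCTION

Suppose that $p\ge3$, and that we observe independent

$$x\sim N_p(\theta,\Sigma),\qquad W\sim\mathcal W_p(n,\Sigma), \tag{1}$$

where $\theta$ and $\Sigma>0$ are unknown and $n\ge0$ is an integer. Each positive definite matrix $Q$ defines a loss

$$L_Q(\delta,\theta,\Sigma)=(\delta-\theta)'Q(\delta-\theta)/\operatorname{tr}(Q\Sigma). \tag{2}$$

The estimator $x$ has risk 1, and is minimax even for known $\Sigma$. Hence an estimator $\delta=x+g(x,W)$ is minimax for $Q$ exactly when its risk is finite and

$$\Delta_Q(\theta,\Sigma)=E[\,2(x-\theta)'Qg+g'Qg\,]\le0 \tag{3}$$

throughout the parameter space.

Gleser [9] found minimax estimators other than $x$ under a lower bound $K$ on the characteristic roots of $Q\Sigma$. This is the restriction

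$$\Sigma\ge\Sigma_0, \tag{4}$$

with $\Sigma_0=KQ^{-1}$. The restriction was removed, for $n$ large enough, by Berger, Bock, Brown, Casella and Gleser [2], Gleser [10, 11], and Berger and Haff [3]. [For the invariant loss, in which $\Sigma^{-1}$ replaces $Q$, see Chételat and Wells [8].] These papers treat one loss at a time. Improvement under a whole class of quadratic losses was studied by Brown [7] and Shinozaki [16], and for matrix means by Matsuda and Strawderman [15], in models without an unknown covariance matrix.

Weights are seldom known exactly. It is therefore natural to ask how much uncertainty about $Q$ can be allowed in Gleser's problem. We know of no earlier treatment of this question.

For known $\Sigma$ there is some room. The estimator $x-\Sigma^{-1}x/|\Sigma^{-1}x|^2$, of the type given by Berger [1] for $Q=I$, satisfies

$$\Delta_Q=-E\left[\frac{2\operatorname{tr}Q-5u'Qu}{|\Sigma^{-1}x|^2}\right],\qquad u=\frac{\Sigma^{-1}x}{|\Sigma^{-1}x|}, \tag{5}$$

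by Stein's identity [17]. It thus improves on $x$ for all $Q$ in a neighborhood of $I$, and the neighborhood does not depend on $\Sigma$. One might expect a smaller neighborhood to remain when $\Sigma$ is estimated from a large sample. We show that none does.

Let $\mathcal Q$ be a nonempty set of positive definite matrices.

- Call $\mathcal Q$ **rigid** if, for every $n\ge0$ and every $\Sigma_0>0$, an estimator that is minimax under (4) for all $Q\in\mathcal Q$ must equal $x$ almost surely.
- Call $\mathcal Q$ **improvable** if there is an $n_0=n_0(\mathcal Q)$ such that, for every $n\ge n_0$, some estimator has $\Delta_Q(\theta,\Sigma)<0$ for all $\theta$, all $\Sigma>0$ and all $Q\in\mathcal Q$.

**THEOREM 1.** *If $Q_1v,\dots,Q_pv$ are linearly independent for some $Q_1,\dots,Q_p\in\mathcal Q$ and some vector $v$, then $\mathcal Q$ is rigid.*

In particular, the matrices $Q$ for which a given estimator other than $x$ is minimax lie in a proper linear subspace of the symmetric matrices. This holds under (4), and so also for unrestricted $\Sigma$. Every such estimator, including those of [2, 3, 9, 10, 11], loses its minimaxity under arbitrarily small changes in $Q$.

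The number $p$ of losses in Theorem 1 is the true threshold, in the following two senses.

**THEOREM 2.** *Let $\mathcal Q$ be a compact set of matrices $\operatorname{diag}(q_1,\dots,q_p)$ with all $q_i>0$. If the weight vectors $(q_1,\dots,q_p)$ span $\mathbb R^p$, then $\mathcal Q$ is rigid. Otherwise $\mathcal Q$ is improvable.*

**THEOREM 3.** *For all $m$-tuples $(Q_1,\dots,Q_m)$ of positive definite matrices outside a set of Lebesgue measure zero, $\{Q_1,\dots,Q_m\}$ is improvable if $m\le p-1$ and rigid if $m\ge p$.*

Thus knowing every weight to within one percent never permits a guaranteed improvement. On the other hand, one exact relation such as $q_1=q_2$ does permit one for large $n$, whatever fixed positive bounds are placed on the weights. Any two positive definite matrices become diagonal after a linear change of coordinates, so Theorem 2 also shows that *every* pair of losses is improvable.

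Section 2 contains the proof of Theorem 1. In Section 3 we give an algebraic sufficient condition for improvability, and deduce Theorems 2 and 3. Section 4 shows that Theorem 1 fails if (4) is supplemented by an upper bound.

## 2. PROOF OF THEOREM 1

We integrate the inequalities (3) against weights, in the tradition of Blyth [4], Hodges and Lehmann [13], and Brown [6]. Each of the $p$ losses receives its own weight. Near a covariance matrix with one very large root, the weights can be chosen so that the terms linear in $g$ cancel to any prescribed order.

Let $x+g$ be minimax under (4) for $Q_1,\dots,Q_p$. The substitution $x\to Mx$ replaces $\Sigma_0$, $Q_j$ and $v$ by $M\Sigma_0M'$, $(M^{-1})'Q_jM^{-1}$ and $Mv$. We may therefore assume that $\Sigma_0=I$ and that $v$ is the first coordinate vector $e_1$. Write $W=\sum_{i=1}^ny_iy_i'$, with the $y_i$ independent $N_p(0,\Sigma)$.

Put $k=n+4$, and let $t$ be a large number. Let $\mathbb B$ be the open unit ball of $\mathbb R^{p-1}$. For $z=(z_1,z_\perp)\in\mathbb R\times\mathbb R^{p-1}$ and $\beta=(\beta_2,\dots,\beta_p)\in\mathbb B$, consider the parameter point

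$$\theta=(t^3z_1,z_\perp),\qquad \Sigma=I+aa',\qquad a=(t^2,\beta/t). \tag{6}$$

Taking expectations at this point, define

$$b(z,\beta)=Eg,\qquad \Gamma(z)=\Big(\int_{\mathbb B}E|g|^2\,d\beta\Big)^{1/2}.$$

Throughout this section, $c$ and $C$ denote positive constants independent of $t$, $z$ and $\beta$. Minimaxity gives $E|g|^2\le Ct^4$. Thus $\Gamma$ is bounded for fixed $t$. Also, by the usual properties of exponential families, $b$ is smooth and may be differentiated under the integral sign.

Divide the first coordinates of $x-\theta,y_1,\dots,y_n$ by $t^2$. The resulting vectors have covariance matrix

$$\begin{pmatrix}1+t^{-4}&u'\\ u&I+uu'\end{pmatrix},\qquad u=\beta/t,$$

which stays in a fixed compact set of positive definite matrices. Each $u$-derivative of order $k$ of their joint density, divided by that density, therefore has bounded second moment. The Cauchy–Schwarz inequality yields

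$$|\partial_\beta^\alpha b|^2\le Ct^{-2k}E|g|^2,\qquad |\alpha|=k. \tag{7}$$

Since $E[g(x-\theta)']=(\partial b/\partial\theta')\Sigma$, the inequalities (3) read

$$E[g'Q_jg]\le-2\operatorname{div}_\theta(\Sigma Q_jb),\qquad j=1,\dots,p. \tag{8}$$

Integrating (8) by parts against weights $\mu=(\mu_1,\dots,\mu_p)'$ will produce the operator

$$J\mu=\sum_{j=1}^pQ_j\Sigma\nabla_\theta\mu_j.$$

We first put $J$ in a convenient form. Write $\partial_i=\partial/\partial z_i$ and $D=\partial_1+\sum_{i\ge2}\beta_i\partial_i$. From (6), $a'\nabla_\theta=t^{-1}D$, and so

$$\Sigma\nabla_\theta=t\,v_\beta D+\sum_{i\ge2}(e_i-t^{-3}\beta_ie_1)\partial_i,\qquad v_\beta=(1+t^{-4},\,t^{-3}\beta). \tag{9}$$

Thus $J$ involves only first derivatives in $z$. Its coefficients are free of $z$, are $O(t)$, and are polynomials in $\beta$ of degree at most 2.

By hypothesis, the matrix $T=(Q_1v_\beta,\dots,Q_pv_\beta)$ tends to an invertible matrix as $t\to\infty$. Hence, for large $t$,

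$$J=T(tD+A),\qquad A=\sum_{i\ge2}A_i\partial_i. \tag{10}$$

Here $T$ and the $A_i$ are $p\times p$ matrices depending only on $\beta$ and $t$. They and their $\beta$-derivatives of each order are bounded uniformly in $t$.

Let

$$\langle z\rangle=(1+|z|^2)^{1/2},\qquad \nu=p-\tfrac32,\qquad w(z)=\langle z\rangle^{-\nu}.$$

**LEMMA 1.** *For all large $t$ there is a smooth function $\mu(z,\beta)$ with values in $\mathbb R^p$ such that*

$$cw\le\mu_j\le Cw,\qquad |\nabla_z\mu_j|\le Cw/\langle z\rangle,\qquad j=1,\dots,p, \tag{11}$$

*and*

$$\Big|\int_{\mathbb B}\beta^\alpha J\mu\,d\beta\Big|\le Ct^{-k}w/\langle z\rangle,\qquad |\alpha|<k. \tag{12}$$

*Proof.* We construct a function of either sign satisfying (12), and then replace it by a positive function with the same moments in $\beta$. For $0\le\varepsilon\le1$, let

$$F_\varepsilon(z,\beta)=(1+|z_\perp-z_1\beta|^2+\varepsilon^2z_1^2)^{-\nu/2}.$$

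Then $F_\varepsilon\ge3^{-\nu/2}w$. For fixed $\varepsilon>0$ we also have

$$F_\varepsilon\le C_\varepsilon w,\qquad |\nabla_zF_\varepsilon|\le C_\varepsilon w/\langle z\rangle. \tag{13}$$

The function $F_0$ depends only on $z_\perp-z_1\beta$, so that

$$DF_0=0,\qquad (-z_1)^{|\alpha|}\partial_{z_\perp}^\alpha F_0=\partial_\beta^\alpha F_0,\qquad z_1\partial_1F_0=\beta'\nabla_\beta F_0. \tag{14}$$

We claim that, with $C$ independent of $\varepsilon$,

$$\int_{\mathbb B}|F_0-F_\varepsilon|\,d\beta\le C\varepsilon^{1/2}w,\qquad \int_{\mathbb B}F_0\,d\beta\le Cw, \tag{15}$$

and that, for smooth $\psi(\beta)$ with compact support in $\mathbb B$,

$$\Big|\nabla_z\int_{\mathbb B}\psi F_0\,d\beta\Big|\le C\|\psi\|_{C^1}\,w/\langle z\rangle. \tag{16}$$

If $|z_1|\le\langle z\rangle/4$, then $1+|z_\perp-z_1\beta|^2\ge\langle z\rangle^2/4$, and these bounds follow from pointwise bounds on the integrands.

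Suppose instead that $|z_1|>\langle z\rangle/4$. By convexity of $s^{-\nu/2}$, deleting the term 1 in both $F_0$ and $F_\varepsilon$ increases their difference. The first integral in (15) is therefore at most

$$|z_1|^{-\nu}\int_{\mathbb R^{p-1}}\big[|u|^{-\nu}-(|u|^2+\varepsilon^2)^{-\nu/2}\big]du=C\varepsilon^{1/2}|z_1|^{-\nu}.$$

This integral converges because $\nu<p-1<\nu+2$. The second bound in (15) follows on taking $\varepsilon=1$ and using (13). For (16), use (14) to convert the $z$-derivative into $z_1^{-1}$ times $\beta$-derivatives, integrate by parts, and apply (15). This proves the claims.

Fix a smooth function $\chi(\beta)\ge0$, not identically zero, with compact support in $\mathbb B$. Let $\mathbf 1=(1,\dots,1)'$, and define

$$\lambda=\chi\sum_{l=0}^k\frac1{l!}\Big(-\frac{z_1A}{t}\Big)^l(F_0\mathbf 1). \tag{17}$$

The operator $A$ commutes with $D$ and with multiplication by $z_1$, while $Dz_1=1$ and $DF_0=0$. On applying (10), the sum telescopes:

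$$J\lambda=\frac{\chi}{k!}\,TA\Big(-\frac{z_1A}{t}\Big)^k(F_0\mathbf 1). \tag{18}$$

Let $\pi(\beta)$ be a fixed polynomial. By (14) and integration by parts in $\beta$, the integral of $\pi$ against the $l$th term of (17) has components of the form $t^{-l}\int\psi F_0\,d\beta$. Here $\psi$ has compact support in $\mathbb B$, and $\|\psi\|_{C^1}$ is bounded uniformly in $t$. Similarly, by (18), the components of $\int\pi J\lambda\,d\beta$ are sums of terms $t^{-k}\partial_i\int\psi F_0\,d\beta$. From (15) and (16),

$$\Big|\int\pi(\lambda-\chi F_0\mathbf 1)\,d\beta\Big|\le\frac{Cw}{t},\qquad
\Big|\nabla_z\int\pi\lambda\,d\beta\Big|\le\frac{Cw}{\langle z\rangle},\qquad
\Big|\int\pi J\lambda\,d\beta\Big|\le\frac{Cw}{t^k\langle z\rangle}. \tag{19}$$

Now let $\{\pi_r\}$ be a basis of the polynomials of degree at most $k+1$, orthonormal in $L^2(\chi\,d\beta)$. Put

$$\mu^0=(\chi F_\varepsilon+\varepsilon w)\mathbf 1,\qquad
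\mu=\mu^0+\chi\sum_r\pi_r\int_{\mathbb B}\pi_r(\lambda-\mu^0)\,d\beta. \tag{20}$$

For every $z$, the functions $\mu$ and $\lambda$ have the same $\beta$-moments up to order $k+1$. The coefficients of $J$ have degree at most 2 in $\beta$. Hence $J\mu$ and $J\lambda$ have the same moments up to order $k-1$, and (19) gives (12).

By (15) and (19),

$$|\mu-\mu^0|\le C(\varepsilon^{1/2}+t^{-1})\chi w,$$

with $C$ independent of $\varepsilon$. Fix $\varepsilon>0$ so small that the right side is at most $3^{-\nu/2}\chi w$ for all large $t$. Then $\mu_j\ge\varepsilon w$. The upper bounds in (11) follow from (13), (19) and (20). ∎

We return to the theorem. For fixed $z$, let $\Pi$ be the projection of $b(z,\cdot)$ in $L^2(\mathbb B)$ onto the polynomials of degree less than $k$. Then $\|\Pi\|\le\|b\|\le\Gamma$. The Poincaré inequality of order $k$ on $\mathbb B$, together with (7), gives $\|b-\Pi\|\le Ct^{-k}\Gamma$.

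Apply (12) to $\Pi$. To $b-\Pi$ apply the bound $|J\mu|\le Ctw/\langle z\rangle$, which follows from (9) and (11). We obtain

$$\Big|\int_{\mathbb B}b'J\mu\,d\beta\Big|\le Ct^{1-k}\,w\Gamma/\langle z\rangle. \tag{21}$$

Let $\zeta(z)$ be smooth with compact support, and $0\le\zeta\le1$. Multiply (8) by $\zeta^2\mu_j$, sum over $j$, and integrate over $z$ and $\beta$. By (11) and (21),

$$c\int\zeta^2w\Gamma^2dz\le2\iint b'J(\zeta^2\mu)\,d\beta\,dz
\le C\int\zeta w\Gamma\Big(\frac{t^{1-k}}{\langle z\rangle}+t|\nabla\zeta|\Big)dz.$$

The left side is finite, so the Cauchy–Schwarz inequality gives

$$\int\zeta^2w\Gamma^2dz\le Ct^{2-2k}\int\frac{w}{\langle z\rangle^2}\,dz+Ct^2\int w|\nabla\zeta|^2dz.$$

The first integral on the right converges, since $\nu+2>p$. Choose $\zeta=1$ for $|z|\le R$ and $\zeta=0$ for $|z|\ge2R$, with $|\nabla\zeta|\le C/R$. The second integral is then $O(R^{-1/2})$. Letting $R\to\infty$ with $t$ fixed, we find

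$$\int w\Gamma^2dz\le Ct^{2-2k}=Ct^{-2n-6}. \tag{22}$$

On the other hand, the matrix in (6) satisfies $\Sigma\ge I$ and $\det\Sigma\le3t^4$. The joint density of $x,y_1,\dots,y_n$ at $(\theta,\Sigma)$ is therefore at least $(3t^4)^{-(n+1)/2}$ times their density at $(\theta,I)$. Also $dz=t^{-3}d\theta$, and $w\ge c$ when $|\theta|\le1$. Hence

$$\int w\Gamma^2dz\ge ct^{-2n-5}\int_{|\theta|\le1}E_{\theta,I}|g|^2\,d\theta. \tag{23}$$

Letting $t\to\infty$ in (22) and (23) shows that the last integral is zero. All the distributions in the model have the same null sets, so $g=0$ almost surely. Theorem 1 is proved. ∎

Note that the proof uses minimaxity only at covariance matrices of the form $\Sigma_0+aa'$.

## 3. THE CASE WHERE A COMMON IMPROVEMENT EXISTS

By a *form* we mean a real homogeneous polynomial. The positive parts of Theorems 2 and 3 follow from one criterion.

**THEOREM 4.** *Let $p\ge3$, and let $\mathcal Q$ be a compact set of positive definite matrices. Suppose that there exist*

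(i) *nonzero forms $P_1,P_2$ on $\mathbb R^p$, of the same degree $d\ge1$, with no common factor,*

(ii) *$p$-vectors $B_1,B_2$ of forms of degree $d-1$, and numbers $c(Q)>0$,*

*such that*

$$\xi'QB_i(\xi)=c(Q)P_i(\xi),\qquad i=1,2,\quad \xi\in\mathbb R^p,\quad Q\in\mathcal Q. \tag{24}$$

*Then $\mathcal Q$ is improvable.*

*Proof.* Identity (24) extends to the linear span of $\mathcal Q$, with $c(Q)$ linear in $Q$. In this span, the positive definite matrices with $c(Q)>0$ form an open convex set. Hence $\mathcal Q$ lies in the convex hull of finitely many of them. Since $\Delta_Q$ is linear in $Q$, we may assume that $\mathcal Q=\{Q_1,\dots,Q_m\}$.

Let $\mathcal F$ be the class of vector fields

$$b(x,\Sigma)=V(x,\Sigma)/|x|^{2r},\qquad r=1,2,\dots,$$

where $V$ is a vector of forms of degree $2r-1$ in $x$, whose coefficients are polynomials in the entries of $\Sigma$ and $\Sigma^{-1}$. This class is closed under addition, and under multiplication by such polynomials. Define

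$$\rho_j[b]=\operatorname{div}_x(\Sigma Q_jb).$$

We first find $b\in\mathcal F$ with all $\rho_j[b]\ge0$, and next make these inequalities strict. We then estimate a positive multiple of $b$ without bias.

**Step 1: a nonnegative solution.** We solve the problem in two variables and average over planes, in the spirit of the plane wave method of John [14].

For a $p\times2$ matrix $H$, let $R(H)$ be the resultant of the binary forms $P_1(H\omega)$ and $P_2(H\omega)$. This is a polynomial in $H$, which vanishes exactly when the two forms have a common complex zero $\omega\ne0$. By (i), the common complex zeros of $P_1$ and $P_2$ form a cone of codimension two. Some complex plane meets this cone only at the origin. Hence $R$ is not the zero polynomial, and $R(H)\ne0$ for some real $H$. Whether $R(H)$ vanishes depends only on the column space of $H$. It follows that, for each $\Sigma>0$,

$$R(\Sigma G)\ne0\quad\text{for some } p\times 2 \text{ matrix } G\text{ with }G'G=I_2. \tag{25}$$

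Apply Cramer's rule to the Sylvester matrix. It shows that $R(H)$ times any monomial of degree $2d-1$ in $\omega$ is a combination of $P_1(H\omega)$ and $P_2(H\omega)$, with coefficients polynomial in $(\omega,H)$. Consequently

$$R(H)^2|\omega|^{2d}=\sum_{i=1}^2S_i(\omega,H)P_i(H\omega),$$

where the $S_i$ are polynomials, homogeneous of degree $d$ in $\omega$. The vector $Y(\omega,H)=\sum_iS_i(\omega,H)B_i(H\omega)$ is homogeneous of degree $2d-1$ in $\omega$. By (24),

$$(H\omega)'Q_jY(\omega,H)=c(Q_j)R(H)^2|\omega|^{2d}. \tag{26}$$

Let $\Phi(s)$ be the multiple of $|s|^{2d-2}\log|s|$ that is a fundamental solution of the $d$th power of the Laplacian on $\mathbb R^2$. Its distributional derivatives of order $2d-1$ are locally integrable functions. They are odd, homogeneous of degree $-1$, and smooth away from 0. For $G'G=I_2$, put

$$b_G(x,\Sigma)=\big[Y(\nabla_s,\Sigma G)\Phi\big](G'x).$$

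On functions of $s=G'x$ we have $\nabla_x=G\nabla_s$. Thus (26) gives, in the sense of distributions,

$$\rho_j[b_G]=c(Q_j)R(\Sigma G)^2\,\ell_G, \tag{27}$$

where $\ell_G$ is Lebesgue measure on the subspace $\{x:G'x=0\}$.

Let $b_0=\int b_G\,dG$, where $dG$ is the orthogonally invariant probability measure. The integral converges absolutely for $x\ne0$, because $|G'x|^2/|x|^2$ has the beta distribution with parameters $1$ and $(p-2)/2$.

We claim that $b_0\in\mathcal F$. Each component of $b_0$ is a finite combination, with coefficients polynomial in $\Sigma$, of functions

$$I_\pi(x)=\int\pi(G)h(G'x)\,dG.$$

Here $\pi$ is a polynomial, and $h$ is a derivative of $\Phi$ of order $2d-1$. For orthogonal $O$,

$$I_\pi(Ox)=\int\pi(OG)h(G'x)\,dG.$$

This shows that $I_\pi$ is continuous on the unit sphere, and that its rotations span a finite-dimensional space. On the sphere it is therefore a finite sum of spherical harmonics. Since $I_\pi$ is odd and homogeneous of degree $-1$, the claim follows.

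Averaging (27) now shows that, for $x\ne0$,

$$\rho_j[b_0]=c(Q_j)\,f(x,\Sigma)/|x|^{e+2}. \tag{28}$$

Here $f$ is a form of some degree $e$ in $x$, with coefficients polynomial in $\Sigma$, and $f/|x|^{e+2}$ is the density of the measure $\int R(\Sigma G)^2\ell_G\,dG$ away from the origin. In particular $f\ge0$. By (25), and because $p\ge3$, this measure has positive mass away from the origin. Thus, for each $\Sigma>0$, the form $f(\cdot,\Sigma)$ is not identically zero.

**Step 2: strict positivity.** Let

$$X=\{(x,\Sigma):|x|=1,\ \Sigma>0\},\qquad \kappa(\Sigma)=\operatorname{tr}\Sigma+\operatorname{tr}\Sigma^{-1}.$$

A continuous semialgebraic function on a closed semialgebraic subset of Euclidean space is bounded in absolute value by a polynomial [5, Proposition 2.6.2]. The map $(x,\Sigma)\mapsto(x,\Sigma,\Sigma^{-1})$ identifies $X$ with such a subset, and $\kappa\ge2p$. We may therefore use the following fact.

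(∗) A continuous semialgebraic function on a relatively closed semialgebraic subset of $X$ is smaller than $\kappa^N$ for some positive integer $N$.

For $0\le k\le e$, let

$$f_k=\sum_{|\alpha|=k}(\partial_x^\alpha f)^2,\qquad X_k=\{(x,\Sigma)\in X:f_k=0\},$$

and put $X_{-1}=X$. By Step 1, $X_e$ is empty. For $1\le k\le e$, define

$$b_k=\frac{\Sigma\nabla_xf_{k-1}}{2|x|^{2(e-k+1)}}\in\mathcal F.$$

On $X_{k-1}$ all derivatives of $f$ of order $k-1$ vanish, so that there

$$\rho_j[b_k]=\sum_{|\alpha|=k-1}(\nabla\partial^\alpha f)'\,\Sigma Q_j\Sigma\,(\nabla\partial^\alpha f). \tag{29}$$

By (28) and (29), for $0\le k\le e$, each $\rho_j[b_k]$ is nonnegative on $X_{k-1}$ and positive on $X_{k-1}\setminus X_k$.

Suppose that $b\in\mathcal F$ has all $\rho_j[b]>0$ on $X_k$. For $k=e$ this is vacuous, and we may take $b=0$. The closed set $X_{k-1}\cap\{\rho_j[b]\le0\}$ is disjoint from $X_k$, so the ratio $-\rho_j[b]/\rho_j[b_k]$ is continuous on it. By (∗), for $N$ large enough,

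$$\rho_j[b+\kappa^Nb_k]>0\quad\text{on }X_{k-1},\qquad j=1,\dots,m.$$

Downward induction on $k$ produces $b\in\mathcal F$ with all $\rho_j[b]>0$ on $X$.

Write $\Omega=\Sigma^{-1}$. After multiplying $b$ by a power of $\det\Omega$, we have a finite sum

$$b(x,\Sigma)=\sum_l\pi_l(\Omega)h_l(x). \tag{30}$$

The $\pi_l$ are polynomials. The $h_l$ are vector fields, homogeneous of degree $-1$ and smooth away from 0. Applying (∗) to $1/\rho_j[b]$ gives an integer $N\ge1$ such that

$$\rho_j[b]\ge\kappa(\Sigma)^{-N}|x|^{-2},\qquad j=1,\dots,m. \tag{31}$$

**Step 3: estimating the coefficients.** We integrate by parts in the Wishart density, as in Haff [12] and Gleser [11]. Let $r$ be the largest degree of the $\pi_l$. Put $L=2r+N$, and suppose that

$$n\ge n_0=p+2(L+N).$$

Let $\phi(W)=\kappa(W)^{-L}$ and $\tau=(n-p-1)/2$. Let $\partial$ be the symmetric matrix of operators with diagonal entries $2\,\partial/\partial w_{ii}$ and off-diagonal entries $\partial/\partial w_{ik}$. Define

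$$U_l(W)=(\det W)^{-\tau}\,\pi_l(\partial)\big[(\det W)^\tau\phi(W)\big]. \tag{32}$$

Derivatives of order $s\ge1$ of $\kappa(W)$ and of $\log\det W$ are $O(\kappa^{s+1})$ and $O(\kappa^s)$, respectively. Hence derivatives of order $s$ of $(\det W)^\tau\phi$ are $O((\det W)^\tau\kappa^{s-L})$. For $s\le r$ these vanish at the boundary of the positive definite cone, and

$$|U_l(W)|\le C\kappa(W)^{r-L}. \tag{33}$$

The Wishart density is proportional to $(\det W)^\tau\exp(-\tfrac12\operatorname{tr}\Omega W)$, and $-\partial$ acts on the exponential as multiplication by $\Omega$. Integration by parts produces no boundary terms, and gives

$$EU_l(W)=\pi_l(\Omega)\,E\phi(W). \tag{34}$$

Write $W=\Sigma^{1/2}Z\Sigma^{1/2}$, with $Z\sim\mathcal W_p(n,I)$. Then

$$\kappa(\Sigma)/\kappa(Z)\le\kappa(W)\le\kappa(\Sigma)\kappa(Z).$$

Each diagonal entry of $Z^{-1}$ is distributed as $1/\chi^2_{n-p+1}$, so $E\kappa(Z)^{L+N}<\infty$. Since $2(L-r)=L+N$, we obtain from (33) and the definition of $\phi$ that

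$$EU_l^2\le C\kappa(\Sigma)^{-L-N},\qquad E\phi(W)\ge c_1\kappa(\Sigma)^{-L}, \tag{35}$$

with positive constants independent of $\Sigma$.

Consider the estimator

$$\delta(x,W)=x-\varepsilon\sum_lU_l(W)h_l(x). \tag{36}$$

Because $p\ge3$, $E|x|^{-2}$ is finite and Stein's identity applies to each $h_l$. Using the independence of $x$ and $W$, and then (34), (31) and (35),

$$\begin{aligned}
\Delta_{Q_j}&\le-2\varepsilon\,E\phi(W)\,E\rho_j[b]+C\varepsilon^2E|x|^{-2}\sum_lEU_l^2\\
&\le(-2c_1\varepsilon+C_1\varepsilon^2)\,\kappa(\Sigma)^{-L-N}E|x|^{-2}.
\end{aligned} \tag{37}$$

For $0<\varepsilon<2c_1/C_1$, this is negative for all $\theta$, $\Sigma$ and $j$. ∎

*Proof of Theorem 2.* If the weight vectors span $\mathbb R^p$, apply Theorem 1 with $v=(1,\dots,1)'$.

Otherwise there is a vector $\gamma\ne0$ with $\sum_i\gamma_iq_i=0$ throughout $\mathcal Q$. The weights are positive, so $S=\{i:\gamma_i\ne0\}$ has at least two elements. For $i\in S$, let

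$$M_i(\xi)=\prod_{l\in S\setminus\{i\}}\xi_l,\qquad
\widetilde B_i(\xi)=\sum_{l\in S\setminus\{i\}}\Big(1-\frac{\gamma_l}{\gamma_i}\Big)\frac{M_i(\xi)}{\xi_l}\,e_l.$$

For $Q\in\mathcal Q$ we then have

$$\xi'Q\widetilde B_i(\xi)=\Big(\sum_{l\in S}q_l\Big)M_i(\xi).$$

Take $P_1$ to be any one of the $M_i$, and take $P_2=\sum_{i\in S}M_i$. No coordinate $\xi_l$ divides $P_2$, so these forms have no common factor. Theorem 4 applies, with the corresponding combinations of the $\widetilde B_i$. ∎

*Proof of Theorem 3.* Suppose that $m\ge p$. The determinant of $(Q_1e_1,\dots,Q_pe_1)$ is a nonzero polynomial in the $Q_j$, and Theorem 1 applies wherever it does not vanish.

For $m\le p-1$, Fubini's theorem allows us to assume that $m=p-1$. Form the $(p-1)\times p$ matrix with rows $\xi'Q_j$, and let $M_i(\xi)$ be the minor obtained by deleting column $i$. Cramer's rule gives vectors $\widetilde B_i$ of forms of degree $p-2$ such that

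$$\xi'Q_j\widetilde B_i(\xi)=M_i(\xi),\qquad j=1,\dots,p-1.$$

Thus (24) holds with $P_1=M_p$, $P_2=\sum_iM_i$ and $c(Q_j)=1$.

It remains to verify (i) outside a null set. For the symmetric matrices $Q_j=e_je_j'+e_pe_p'$ we have $M_i=\pm\prod_{l\ne i}\xi_l$, so $P_1$ and $P_2$ have no common factor. As in Step 1, fix $H$ with $R(H)\ne0$ for this example. As a function of the symmetric matrices $Q_1,\dots,Q_{p-1}$, the resultant $R(H)$ is then a nonzero polynomial. Wherever it does not vanish, (i) holds. ∎

## 4. THE CASE WHERE Σ IS ALSO BOUNDED ABOVE

The difficulty that led Gleser [9] to impose (4) comes from small characteristic roots of $\Sigma$. The obstruction in Theorem 1 comes from large roots. When both are excluded, the tolerance seen in (5) returns.

**THEOREM 5.** *Let $n\ge p\ge3$, and let $\Sigma$ be restricted to a known compact set of positive definite matrices. Let $\mathcal Q$ be a compact set of positive definite matrices, each with trace greater than twice its largest root. Then some estimator has $\Delta_Q<0$ throughout the parameter space for every $Q\in\mathcal Q$.*

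*Proof.* With $\Omega=\Sigma^{-1}$ and $u=\Omega x/|\Omega x|$,

$$\operatorname{div}_x\Big(\Sigma Q\frac{\Omega x}{|\Omega x|^2}\Big)=\frac{\operatorname{tr}Q-2u'Qu}{|\Omega x|^2}\ge\frac{2c}{|x|^2}$$

for some $c>0$, uniformly in $\Sigma$ and $Q$. The ratio $s=|\Omega x|^2/|x|^2$ stays in a compact subinterval of $(0,\infty)$. Choose a polynomial $\pi(s)$ close to $1/s$ in the $C^1$ norm on this interval. If it is close enough, the field

$$b=\pi(s)\,\Omega x/|x|^2$$

satisfies $\operatorname{div}_x(\Sigma Qb)\ge c|x|^{-2}$. This field has the form (30).

In (32), take $\phi\ge0$ to be smooth and not identically zero, with compact support in the positive definite cone. Then (34) holds, the $U_l$ are bounded, and $E\phi(W)$ is bounded away from zero. The first line of (37) shows that (36) has the required property for small $\varepsilon>0$. ∎

Three matters are not settled here. First, Theorem 1 concerns exact minimaxity, and does not say that the excess risk under a slightly wrong $Q$ must be large. Second, our use of (∗) gives no practical value for $n_0$, and the saving achieved by (36) may be very small. Third, Theorems 2 and 3 decide all compact diagonal families and almost all finite families, but we have not determined whether every compact family that fails the hypothesis of Theorem 1 is improvable.
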